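\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\newcommand{\Sg}{\bm{\varSigma}}
\newcommand{\La}{\bm{\varLambda}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\est}{\hat{\bm{\tau}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent{\it Proof}\ \ }
\newcommand{\eop}{\hfill\rule{5pt}{10pt}\medskip}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}

\title{Range-preserving estimators that dominate the sample contribution rates under a direct loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the contribution rates of $p$ population eigenvalues from an elliptically contoured sample with $n$ degrees of freedom. For all $n\ge p\ge3$ we give explicit estimators that are ordered, add up to one, and dominate the sample contribution rates under two losses at once: the entropy loss on the rates themselves, and the entropy loss on the normalized covariance matrix. For the second loss the restriction $p\ge3$ is necessary. For the first loss and $p\ge4$, one of the estimators attains at least half of the largest possible uniform risk reduction. Another attains it asymptotically as $p\to\infty$ and $p/n\to0$, when it is equivalent to $p^3/(6n^2)$.
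\end{abstract}
\noindent
MSC(2020) {\it Subject Classification}: Primary 62H12; Secondary 62C15, 62H25

\section{Introduction}
Let $\lambda_1\ge\cdots\ge\lambda_p>0$ be the eigenvalues of a covariance matrix $\Sg$. Let $l_1\ge\cdots\ge l_p$ be those of a sample sum of squares matrix $\bS$ with $n$ degrees of freedom. The population and sample contribution rates are
$$
\tau_i=\lambda_i\Big/\sum_{j=1}^p\lambda_j,\qquad d_i=l_i\Big/\sum_{j=1}^pl_j,\qquad i=1,\ldots,p.
$$
In principal component analysis one commonly retains the first $m$ components, where $m$ is the smallest integer for which the estimate of $\tau_1+\cdots+\tau_m$ reaches a given cut-off. The classical estimator of $\bt=(\tau_i)$ is $\bd=(d_i)$. It tends to be too dispersed, so that too few components are retained.

Sheena (2011) studied the modified rates $\beta_id_i$ with constant weights. Put
$$
w_i=n+p+1-2i,
$$
and suppose that for some $1\le m\le p-1$
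\begin{equation}\label{old}
\begin{gathered}
0<\beta_1\le\cdots\le\beta_m\le1\le\beta_{m+1}\le\cdots\le\beta_p,\\
\sum_{i\le m}(w_i-2)(\beta_i-1)+\sum_{i>m}w_i(\beta_i-1)\le0,\qquad \sum_{i=1}^p\beta_i^{-1}\le p.
\end{gathered}
\end{equation}
His Theorem 2 states that the matrix built from the $\beta_id_i$ and the sample eigenvectors then dominates $\bS/\tr\bS$ under the entropy loss for $\Sg$. He gave examples for $p\ge4$.

That result leaves three questions. First, the matrix loss was adopted as a substitute for a loss comparing $\est$ with $\bt$, and such a direct comparison was made only by simulation. We shall see that \eqref{old} does not imply dominance under the direct entropy loss. Second, the modified rates need not be ordered or add up to one. Third, it is not known how large an improvement is possible.

Related work mostly concerns the unnormalized eigenvalues. Dey (1988) and Jin (1993) obtained dominance results under squared error. Sheena and Takemura (2011) found an admissible estimator under scale-invariant squared error, and Ledoit and Wolf (2015) gave consistent estimators of large spectra. For $\Sg$ itself, the constants $w_i$ appear in James and Stein (1961) and Dey and Srinivasan (1985). Sheena and Takemura (1992) showed that restoring the order of the estimated eigenvalues lowers the entropy risk. We know of no finite-sample dominance result for $\bt$ under a direct loss.

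This paper addresses the three questions. Section 2 derives an inequality for the ratios $l_i/\lambda_i$, which plays for the direct loss the role that the Stein--Haff identity plays for the matrix loss. With it we construct estimators that lie in the parameter space and dominate $\bd$ under both losses. We also determine the dimensions in which this is possible, and replace \eqref{old} by a necessary and sufficient condition. Section 3 compares the risk reduction with the best that any estimator can achieve.

\section{Main Result}
\subsection{Framework}
Let $n\ge p\ge2$, and let the $n\times p$ matrix $\bm Z$ have a density $f(\tr\bm Z'\bm Z\Sg^{-1})|\Sg|^{-n/2}$. We observe
$$
\bS=\bm Z'\bm Z=\bH\diag(l_1,\ldots,l_p)\bH',\qquad \bH=(\bm h_1,\ldots,\bm h_p)\in O(p).
$$
Write $t=\tr\bS$ and $a_i=\bm h_i'\Sg^{-1}\bm h_i$. An estimator $\est$ is a function of $\bd$ with positive components. We call it {\it range-preserving} if $\hat\tau_1\ge\cdots\ge\hat\tau_p$ and $\sum_i\hat\tau_i=1$.

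By Theorem 1 of Sheena (2011), the density of $(\bd,\bH)$ with respect to Lebesgue measure and the invariant probability on $O(p)$ is
\begin{equation}\label{dens}
|\Sg|^{-n/2}F(\bd)\Bigl(\sum_{i=1}^pd_ia_i\Bigr)^{-np/2}.
\end{equation}
Here $F$ is positive and continuous on $\mathcal D=\{d_1>\cdots>d_p>0,\ \sum_id_i=1\}$, and depends on neither $f$ nor $\Sg$. We may therefore compute all risks with $\bS\sim W_p(n,\Sg)$. The matrix to be estimated is the normalized one, so we take $\tr\Sg=1$ unless stated otherwise.

With $\psi(y)=y-1-\log y$, the losses are
\begin{align*}
L_1&=\sum_{i=1}^p\psi(\hat\tau_i/\tau_i),\\
L_2&=\tr\hat\Sg\Sg^{-1}-\log|\hat\Sg\Sg^{-1}|-p,\qquad \hat\Sg=\bH\diag(\est)\bH',\\
L_3&=\sum_{i=1}^p(1-\hat\tau_i/\tau_i)^2 .
\end{align*}
The loss $L_1$ is the direct entropy loss. The loss $L_2$ is that of Sheena's theorem, and $L_3$ is that of his simulation. Denote the risks by $R_k(\est)$. For $k=1,2$, apart from a term free of $\est$,
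\begin{equation}\label{risk}
R_k(\est)=E\sum_{i=1}^p(\alpha_i\hat\tau_i-\log\hat\tau_i),\qquad
\alpha_i=\begin{cases}1/\tau_i,&k=1,\\ E[a_i\mid\bd],&k=2.\end{cases}
\end{equation}

We also use the following case of the Stein--Haff identity, worked out in the proof of Theorem 2 of Sheena (2011). For constants $b_1,\ldots,b_p$,
\begin{equation}\label{SH}
E\sum_ib_id_ia_i=E\Bigl[\frac1t\Bigl\{2\sum_{i<j}(b_i-b_j)\frac{l_j}{l_i-l_j}+\sum_i(w_i-2d_i)b_i\Bigr\}\Bigr].
\end{equation}

\subsection{Distribution of the Sample Contribution Rates}
By orthogonal invariance we may take $\Sg=\La=\diag(\bt)$. Bartlett's decomposition gives
$$
\bS=\La^{1/2}\bW\La^{1/2},\qquad \bW=\bG\bG'\sim W_p(n,\bm I),\qquad t=\sum_{j\le i}\tau_ig_{ij}^2 .
$$
The matrix $\bG=(g_{ij})$ is lower triangular with independent entries, $g_{ii}^2\sim\chi^2_{n-i+1}$ and $g_{ij}\sim N(0,1)$ for $j<i$. Let $\omega_-$ and $\omega_+$ be the smallest and largest eigenvalues of $\bW$. Our first lemma is deterministic.

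\begin{Lem}\label{key}
Let $\bG$ be nonsingular and lower triangular, and let $\La=\diag(\lambda_i)$ with $\lambda_1\ge\cdots\ge\lambda_p>0$. Let $l_1\ge\cdots\ge l_p$ be the eigenvalues of $\bS=\La^{1/2}\bG\bG'\La^{1/2}$. Suppose $\kappa>1$ and $\kappa\ge\omega_+/\omega_-$. If $0\le b_1\le\cdots\le b_p$, then
\begin{equation}\label{keyineq}
\sum_ib_i\frac{l_i}{\lambda_i}\le\sum_ib_ig_{ii}^2+\sum_{j<i}b_jg_{ij}^2\,1\{b_i<\kappa b_j\}.
\end{equation}
\end{Lem}
\pf Put $x_i=l_i/\lambda_i$. Since $\omega_-\La\le\bS\le\omega_+\La$, every $x_i$ lies in $[\omega_-,\omega_+]$.

First suppose that for each $i$ either $b_{i+1}=b_i$ or $b_{i+1}\ge\kappa b_i$. We show by induction on the number of distinct weights that
\begin{equation}\label{stair}
\sum_ib_ix_i\le\sum_{j\le i,\ b_j=b_i}b_jg_{ij}^2 .
\end{equation}
For equal weights this is von Neumann's trace inequality $\sum_il_i/\lambda_i\le\tr\bS\La^{-1}$.

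Otherwise let $b_1=\cdots=b_k<b_{k+1}$. Let $\bG_1,\bG_2$ and $\La_1,\La_2$ be the diagonal blocks of sizes $k$ and $p-k$, and put $\bS_r=\La_r^{1/2}\bG_r\bG_r'\La_r^{1/2}$. Let $\tilde x_1,\ldots,\tilde x_k$ and $\tilde x_{k+1},\ldots,\tilde x_p$ be the ratios analogous to $x_i$ for $(\bS_1,\La_1)$ and $(\bS_2,\La_2)$. Now $\bS_1$ is a principal submatrix of $\bS$, and $\bS_2^{-1}$ is a principal submatrix of $\bS^{-1}$. By Cauchy's interlacing theorem,
$$
x_i\ge\tilde x_i\quad(i\le k),\qquad x_i\le\tilde x_i\quad(i>k).
$$
For the same reason the spectra of $\bG_r\bG_r'$, and hence all the $\tilde x_i$, lie in $[\omega_-,\omega_+]$. As $|\bS|=|\bS_1||\bS_2|$, we may define
$$
J=\sum_{i\le k}\log(x_i/\tilde x_i)=\sum_{i>k}\log(\tilde x_i/x_i)\ge0 .
$$
From $y\log(x/y)\le x-y\le x\log(x/y)$ we obtain
$$
\sum_{i\le k}b_i(x_i-\tilde x_i)\le b_1\omega_+J\le b_{k+1}\omega_-J\le\sum_{i>k}b_i(\tilde x_i-x_i).
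$$
Thus $\sum b_ix_i\le\sum b_i\tilde x_i$. The induction hypothesis for the two blocks gives \eqref{stair}.

For general weights and $z\in[0,1)$, let $b_i(z)$ be the largest number $\kappa^{z+r}$, $r\in\mathbb Z$, that does not exceed $b_i$. Put $b_i(z)=0$ if $b_i=0$. Then \eqref{stair} applies to the $b_i(z)$, and $b_j(z)=b_i(z)>0$ implies $b_i<\kappa b_j$. Moreover $\int_0^1b_i(z)\,dz=b_i\int_0^1\kappa^{-y}dy$. Integration of \eqref{stair} over $z$ proves \eqref{keyineq}. \eop

Let $n\ge3$. Given the other entries of $\bG$, the variable $1/t$ is decreasing in $g_{ij}^2$. Also $t$ is a convex combination of independent $\chi_n^2$ variables. Chebyshev's covariance inequality and Jensen's inequality give
\begin{equation}\label{cheb}
E[g_{ij}^2/t]\le E[g_{ij}^2]\,E[1/t],\qquad E[1/t]<1/(n-2).
\end{equation}
Drop the indicator in \eqref{keyineq}, divide by $t$ and take expectations. Since $(n-i+1)+(p-i)=w_i$, we get
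\begin{equation}\label{direct}
E\sum_ib_id_i/\tau_i\le E[1/t]\sum_iw_ib_i\qquad(0\le b_1\le\cdots\le b_p).
\end{equation}

To show that our bounds are sharp we let the population eigenvalues become infinitely dispersed. This device, and the limits in part (i) below, are due to Takemura and Sheena (2005). Let $e_k$ denote the $k$th elementary symmetric function, and put $U_i=g_{ii}^2/g_{11}^2$.

\begin{Lem}\label{limit}
Let $n\ge3$. Let $\bt$ be proportional to $\lambda_i=\epsilon^{i-1}e^{\xi_i}$, where $\xi_1=0$ and $\xi_2,\ldots,\xi_p$ are fixed, and let $\epsilon\to0$.\\
(i) Almost surely $d_i/\tau_i\to U_i$ and $d_ia_i\to\sum_{j\ge i}g_{ji}^2/g_{11}^2$. The variables $d_i/\tau_i$, $d_ia_i$ and $\psi(d_i/\tau_i)$ have an integrable bound that does not depend on $\bt$.\\
(ii) The vector $\bm V$ with components $V_i=\epsilon^{1-i}e_i(\bd)/e_{i-1}(\bd)$, $2\le i\le p$, converges in total variation to $(e^{\xi_i}U_i)_{2\le i\le p}$.
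\end{Lem}
The proof is in the Appendix. By (i), in this limit
\begin{equation}\label{means}
E[d_1a_1]\to\frac{w_1-2}{n-2},\qquad E[d_ia_i]\to\frac{w_i}{n-2}\quad(i\ge2).
\end{equation}

\subsection{New Estimator}
We first describe an adjustment that makes an estimator range-preserving at no cost. Let $\bu$ be a positive vector with $\sum_iu_i\ge1$. Let $\bar\bu$ be its nonincreasing isotonic regression. That is, $\bar\bu$ is obtained by averaging $\bu$ over consecutive blocks, and its partial sums form the least concave majorant of those of $\bu$. Define $\mathcal P(\bu)$ by
\begin{equation}\label{P}
\mathcal P(\bu)_i=\frac{\bar u_i}{1+\mu\bar u_i},
\end{equation}
where $\mu\ge0$ is the unique number for which the components add up to one. These components are nonincreasing.

\begin{Lem}\label{adjust}
If an estimator $\bu$ satisfies $\sum_iu_i\ge1$, then $R_k(\mathcal P(\bu))\le R_k(\bu)$ for $k=1,2$.
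\end{Lem}
\pf We claim that the coefficients in \eqref{risk} satisfy
\begin{equation}\label{alpha}
0<\alpha_1\le\cdots\le\alpha_p,\qquad\sum_i1/\alpha_i\le1 .
\end{equation}
This is clear for $k=1$. For $k=2$ the ordering follows by the argument of Sheena and Takemura (1992). Exchanging $\bm h_i$ and $\bm h_{i+1}$ preserves the invariant measure, and it lowers the density \eqref{dens} exactly when $a_{i+1}>a_i$. Hence $E[a_{i+1}-a_i\mid\bd]\ge0$. Furthermore $1/\alpha_i\le E[1/a_i\mid\bd]\le E[\bm h_i'\Sg\bm h_i\mid\bd]$, and the last terms add up to $\tr\Sg=1$.

Put $\ell(\bm x)=\sum_i(\alpha_ix_i-\log x_i)$. Summation by parts gives $\sum\alpha_i\bar u_i\le\sum\alpha_iu_i$, and concavity gives $\sum\log\bar u_i\ge\sum\log u_i$. So $\ell(\bar\bu)\le\ell(\bu)$. Next let $x_i(s)=\bar u_i/(1+s\bar u_i)$ for $0\le s\le\mu$. Then $x_i'=-x_i^2$ and $\sum x_i\ge1$. By \eqref{alpha} and the Cauchy--Schwarz inequality,
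$$
\frac{d}{ds}\ell(\bm x(s))=\sum_ix_i-\sum_i\alpha_ix_i^2\le\sum_ix_i-\Bigl(\sum_ix_i\Bigr)^2\le0 .
$$
Therefore $\ell(\mathcal P(\bu))\le\ell(\bu)$. \eop

For weights $1=\beta_1\le\cdots\le\beta_p$ with $\beta_p>1$, define
$$
\bu^\beta=(\beta_1d_1,\ldots,\beta_pd_p),\qquad \est^\beta=\mathcal P(\bu^\beta),
$$
$$
\gamma(\beta)=\sum_{i=1}^p\Bigl\{\log\beta_i-\frac{w_i}{n-2}(\beta_i-1)\Bigr\}.
$$

\begin{Thm}\label{main}
Let $n\ge3$. The estimator $\est^\beta$ is range-preserving, and for every $f$ and $\Sg$
\begin{equation}\label{gain}
R_k(\est^\beta)\le R_k(\bu^\beta)<R_k(\bd)-\gamma(\beta),\qquad k=1,2 .
\end{equation}
In particular, if $\gamma(\beta)\ge0$, then $\est^\beta$ dominates $\bd$ under both $L_1$ and $L_2$. The unadjusted estimator $\bu^\beta$ dominates $\bd$ under both losses if and only if $\gamma(\beta)\ge0$.
\end{Thm}
\pf The first inequality is Lemma \ref{adjust}. Put $b_i=\beta_i-1\ge0$. By \eqref{risk},
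\begin{equation}\label{diff}
R_k(\bu^\beta)-R_k(\bd)=E\sum_ib_id_i\alpha_i-\sum_i\log\beta_i .
\end{equation}
The expectation is at most $E[1/t]\sum w_ib_i$. For $k=1$ this is \eqref{direct}. For $k=2$ it follows from \eqref{SH}, because the $b_i$ are nonnegative and nondecreasing. Now \eqref{cheb} gives \eqref{gain}. Finally, since $b_1=0$, \eqref{means} shows that \eqref{diff} with $k=2$ tends to $-\gamma(\beta)$ in the limit of Lemma \ref{limit}. Hence $\gamma(\beta)\ge0$ is necessary. \eop

Here are two choices of weights for $n\ge p\ge4$:
\begin{equation}\label{AB}
\beta_i^A=\max\Bigl\{1,\frac{n-2}{n+p+1-2i}\Bigr\},\qquad
\beta_i^B=\max\Bigl\{1,\frac{n-2}{n+1-i}\Bigr\}.
\end{equation}
Denote the resulting estimators by $\est^A$ and $\est^B$, and put
$$
\psi_j=\psi\Bigl(\frac{n+1-j}{n-2}\Bigr)=\int_0^{j-3}\frac{x\,dx}{(n-2)(n-2-x)} .
$$
The first choice maximizes $\gamma$. With $j=2i-p$ we find
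\begin{equation}\label{gA}
\gamma(\beta^A)=\sum_{4\le j\le p,\ p-j\text{ even}}\psi_j>0 .
\end{equation}
For the second choice, $w_i=(n+1-i)+(p-i)$ gives
$$
\gamma(\beta^B)=\sum_{j=4}^p\Bigl\{\psi_j-\sum_{x=0}^{j-4}\frac{x}{(n-2)(n-2-x)}\Bigr\}>0,
$$
because each inner sum is a lower Riemann sum for $\psi_j$. Thus $\est^A$ and $\est^B$ dominate $\bd$ under both losses for all $n\ge p\ge4$.

The weights of Theorem \ref{main} never satisfy \eqref{old}. They become available because the second inequality of \eqref{cheb} uses $\tr\Sg=1$, whereas Sheena's proof applies to $\Sg$ of any scale. The next result gives the exact form of his theorem, and shows that it does not carry over to $L_1$.

\begin{Prop}\label{exact}
Let $n\ge3$, and let $0<\beta_1\le\cdots\le\beta_p$ be weights not all equal to one.\\
(i) The matrix $\bH\diag(\beta_id_i)\bH'$ dominates $\bS/\tr\bS$ under $L_2$ over all positive definite $\Sg$, of any trace, if and only if
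\begin{equation}\label{iff}
\prod_i\beta_i\ge1,\qquad \sum_iw_i(\beta_i-1)\le2(\beta_1-1).
\end{equation}
The conditions \eqref{old} imply \eqref{iff}.\\
(ii) For $p\ge3$ there are weights satisfying \eqref{old} for which $(\beta_id_i)$ has larger $L_1$ risk than $\bd$ at some $\bt$.
\end{Prop}
\pf (i) Put $b_i=\beta_i-1$. At $c\Sg$, where $\tr\Sg=1$, the risk difference is $c^{-1}E\sum b_id_ia_i-\sum\log\beta_i$. Suppose \eqref{iff} holds. Since $\sum w_i=np>2$, the weights are not all equal. Then \eqref{SH} and $\sum b_id_i\ge b_1$ give $E\sum b_id_ia_i<0$, and dominance follows.

Conversely, assume dominance. Letting $c\to\infty$ gives the first condition. Letting $c\to0$ gives $E\sum b_id_ia_i\le0$ for all $\bt$, and then \eqref{means} gives the second.

Under \eqref{old} the arithmetic--geometric mean inequality yields $\prod\beta_i\ge1$. Also $\sum w_ib_i\le2\sum_{i\le m}b_i\le2b_1$.

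(ii) Take $\beta_2=\cdots=\beta_p=1+\epsilon$ and $\beta_1=1-(p-1)c\epsilon$, where $c=(n-1)/(n+p-3)<1$. With $m=1$ the second condition of \eqref{old} holds with equality. The third holds for small $\epsilon$, since $\sum\beta_i^{-1}=p-(p-1)(1-c)\epsilon+O(\epsilon^2)$. Let $\bt=(1-(p-1)x,x,\ldots,x)$ and $x\to0$. Then $d_1/\tau_1\to1$, and
$$
\lim\sum_{i\ge2}\frac{d_i}{\tau_i}=\lim\frac{e_2(\bd)}{x}=\sum_{2\le j\le i}\frac{g_{ij}^2}{g_{11}^2}.
$$
This limit has mean $(p-1)(n-1)/(n-2)$. By dominated convergence the risk difference tends to
$\psi(\beta_1)+(p-1)\{\psi(1+\epsilon)+\epsilon/(n-2)\}>0$. \eop

\subsection{Dimensions Two and Three}
For $p\le3$ all the weights \eqref{AB} equal one. An improvement is still possible for $p=3$, by moving a little mass from the second rate to the first.

\begin{Thm}\label{low}
(i) Let $n\ge p=3$, $\delta=(4n)^{-3}$ and
$$
\bu=\bigl(d_1+\delta d_2,\ (1-\delta)d_2,\ (1+8n\delta)d_3\bigr).
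$$
Then $\mathcal P(\bu)$ dominates $\bd$ under both $L_1$ and $L_2$.\\
(ii) Let $n\ge p=2$. Under $L_2$, the matrix $\bS/\tr\bS$ is admissible among all positive definite estimators of unit trace that are functions of $\bS/\tr\bS$.

Consequently, for $n\ge p\ge2$, a range-preserving estimator dominating $\bd$ under both losses exists if and only if $p\ge3$.
\end{Thm}
\pf (i) Put $\zeta=1-(n-2)E[1/t]>0$. By \eqref{direct} and $a_3\le1/\tau_3$, we have $E[d_3\alpha_3]\le1-\zeta$ for both losses. We prove in the Appendix that, for both losses,
\begin{equation}\label{three}
E[d_2(\alpha_2-\alpha_1)]\ge\frac{n-1}{n-2}-8n\zeta .
\end{equation}
Substitute these bounds into \eqref{risk} and discard the term $-\log(u_1/d_1)\le0$. The terms in $\zeta$ cancel, leaving
$$
R_k(\bu)-R_k(\bd)\le-\frac{\delta}{n-2}+\psi(1-\delta)+\psi(1+8n\delta)\le-\frac\delta n+33n^2\delta^2<0 .
$$
Since $\sum u_i>1$, Lemma \ref{adjust} applies.

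(ii) We show that $\bS/\tr\bS$ is a proper Bayes estimator. For $x$ in the open unit disc, write
$$
M(x)=\frac12\begin{pmatrix}1+x_1&x_2\\x_2&1-x_1\end{pmatrix},\qquad \Sg=M(\rho),\qquad\bS/\tr\bS=M(r).
$$
Then $\tr M(x)\Sg^{-1}=2(1-\rho'x)/(1-|\rho|^2)$. By \eqref{dens}, the likelihood is proportional to $(1-|\rho|^2)^{n/2}(1-\rho'r)^{-n}$. Apart from a term free of $x$, the loss of $M(x)$ is the strictly convex function
$$
\frac{2(1-\rho'x)}{1-|\rho|^2}-\log(1-|x|^2).
$$

Take independent beta variables
$$
B_1\sim\mathrm{Be}\Bigl(1,\frac{n-2}4\Bigr),\qquad B_2\sim\mathrm{Be}\Bigl(\frac{n-1}4,\frac{n-1}4\Bigr),
$$
with $B_1=1$ if $n=2$. Let $\nu$ be the rotation-invariant distribution of $\rho$ with $|\rho|^2=B_1B_2$. Use the prior $\pi(d\rho)=(1-|\rho|^2)^{1-n/2}\nu(d\rho)$. Since $1-B_1B_2\ge\max(1-B_1,1-B_2)$, the integral $\int(1-|\rho|^2)^{-y}d\nu$ is finite for $0\le y<(2n-3)/4$. Hence $\pi$ is finite and integrates $(1-|\rho|^2)^{-1/8}$.

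The loss of $\bS/\tr\bS$ is $\tr\bW/t+2\log t-\log|\bW|-2$. We have $E\log t\le\log n$ and, by \eqref{SH}, $E[\tr\bW/t]=(2n-2)E[1/t]$. Also
$$
t\ge(\tau_1W_{11})^{7/8}(\tau_2W_{22})^{1/8},\qquad \tau_1\ge\tfrac12,\qquad\tau_2\ge(1-|\rho|^2)/4 .
$$
So the risk is $O((1-|\rho|^2)^{-1/8})$, and the Bayes risk is finite.

The posterior expected loss is stationary at $x=r$ precisely when
\begin{equation}\label{bayes}
\int\{(1-|\rho|^2)r-(1-|r|^2)\rho\}(1-\rho'r)^{-n}\,\nu(d\rho)=0 .
\end{equation}
This identity is verified for all $r$ in the Appendix. Thus $\bS/\tr\bS$ is the almost everywhere unique Bayes estimator, and it is admissible. \eop

If only direct losses are considered, there is no exceptional dimension. The reason is that $\bd$ cannot be a generalized Bayes estimator, an approach to inadmissibility that goes back to Sacks (1963) and Brown (1971). This argument also covers $L_3$, but it is not constructive.

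\begin{Thm}\label{all}
For every $n\ge p\ge2$ there is a range-preserving estimator whose risks under $L_1$ and $L_3$ are both strictly smaller than those of $\bd$ at every $\bt$.
\end{Thm}
\pf Put $\eta_i=\tau_p/\tau_i$. Then $\eta$ belongs to the compact set $\mathcal N=\{0\le\eta_1\le\cdots\le\eta_p=1\}$. We have $\tau_p=m(\eta)=(\sum_i\eta_i^{-1})^{-1}\le1/p$, and $m$ extends continuously to $\mathcal N$ with value $0$ when $\eta_1=0$. By \eqref{dens}, the density of $\bd$ is $c(\bt)F(\bd)K(\eta,\bd)$, where
$$
K(\eta,\bd)=\int_{O(p)}\Bigl(\sum_{i,j}\eta_ih_{ij}^2d_j\Bigr)^{-np/2}d\bH .
$$
The real part of the sum is at least $\min_j\operatorname{Re}d_j$. Hence $K$ is jointly continuous, and analytic in $\bd$, for $\eta\in\mathcal N$ and $\operatorname{Re}d_j>0$. It is positive for positive $\bd$.

Let $\bm v=(-1,0,\ldots,0,1)$. The derivatives of $\tau_pL_1$ and $\tau_p^2L_3$ at $\est=\bd$ in the direction $\bm v$ are
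\begin{align*}
A_1(\eta,\bd)&=1-\eta_1-m(\eta)(1/d_p-1/d_1),\\
A_3(\eta,\bd)&=2\{d_p-\eta_1^2d_1-m(\eta)(1-\eta_1)\}.
\end{align*}
Fix a closed ball $\mathcal B\subset\mathcal D$ of dimension $p-1$. For bounded measurable $\phi$ vanishing off $\mathcal B$, put
$$
\Phi_\phi(k,\eta)=\int_{\mathcal B}\phi(\bd)A_k(\eta,\bd)K(\eta,\bd)F(\bd)\,d\bd .
$$
These functions form a linear subspace of the continuous functions on $\{1,3\}\times\mathcal N$. We claim that one of them is strictly negative.

If not, the Hahn--Banach and Riesz theorems give a probability measure $\nu$ on $\{1,3\}\times\mathcal N$ that annihilates the subspace. Then $\int A_kK\,d\nu=0$ for $\bd\in\mathcal B$. By analyticity the same holds for every positive $\bd$ with sum one. At $\bd=(1/p,\ldots,1/p)$,
$$
A_1=1-\eta_1,\qquad A_3=2(1-\eta_1)\{(1+\eta_1)/p-m(\eta)\}.
$$
Both are positive unless $\eta_1=1$, in which case both vanish. So $\nu$ is concentrated on $\eta=(1,\ldots,1)$. But at this $\eta$ both $A_1$ and $A_3$ are negative on $\mathcal B$, a contradiction.

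Choose $\phi$ with $\Phi_\phi\le-1$. For small $\epsilon>0$ the estimator $\bd+\epsilon\phi(\bd)\bm v$ is range-preserving. The second derivatives of $\tau_pL_1$ and $\tau_p^2L_3$ in the direction $\bm v$ are bounded near $\mathcal B$, uniformly in $\bt$. Each risk difference is therefore at most a positive multiple of $-\epsilon+C\epsilon^2$, with $C$ independent of $\bt$. This is negative for small $\epsilon$. \eop

\section{Performance of the New Estimators}
\subsection{Risk Comparison}
We measure an estimator by the reduction of the direct risk that it guarantees,
$$
\Delta(\est)=\inf_{\bt}\{R_1(\bd)-R_1(\est)\},
$$
and compare this with $\Gamma=\sum_{j=2}^p\psi_j$.

\begin{Thm}\label{size}
Let $n\ge p\ge4$.\\
(i) Every estimator, range-preserving or not, satisfies $\Delta(\est)\le\Gamma$.\\
(ii) $\Delta(\est^A)\ge\Gamma/2$.\\
(iii) If $p\to\infty$ and $p/n\to0$, then $\Delta(\est^B)\sim\Gamma\sim p^3/(6n^2)$.
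\end{Thm}
\pf (i) In the setting of Lemma \ref{limit}, let $(\xi_2,\ldots,\xi_p)$ be uniform on $[-M,M]^{p-1}$. The average of $R_1(\bd)$ tends to $\sum_{i\ge2}E\psi(U_i)$ as $\epsilon\to0$.

Fix $i\ge2$ and $0<K<M$, and put $\Psi=\min(\psi,K)$. Since $\bm V$ determines $\bd$, we can write $\hat\tau_i=\epsilon^{i-1}\phi_\epsilon(\log\bm V)$, with logarithms taken componentwise. Then
$$
\hat\tau_i/\tau_i=\Bigl(\sum_j\lambda_j\Bigr)e^{-\xi_i}\phi_\epsilon(\log\bm V).
$$
The factor $\sum_j\lambda_j$ tends to one, and $x\mapsto\Psi(e^x)$ is bounded and Lipschitz. By Lemma \ref{limit}(ii), the average of $E\psi(\hat\tau_i/\tau_i)$ is at least
$$
(2M)^{1-p}\int_{[-M,M]^{p-1}}E\,\Psi\bigl(e^{-\xi_i}\phi_\epsilon(\xi+\log\bm U)\bigr)\,d\xi-o(1),
$$
where $\bm U=(U_2,\ldots,U_p)$. Restrict the expectation to the event $\Omega_K=\{\max_j|\log U_j|\le K\}$. Substitute $v=\xi+\log\bm U$, and keep only $v\in[K-M,M-K]^{p-1}$. Since $e^{-\xi_i}=e^{-v_i}U_i$, the first term is at least
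$$
(1-K/M)^{p-1}\min_{0\le c\le\infty}E[\Psi(cU_i);\Omega_K].
$$
Let $\epsilon\to0$, then $M\to\infty$, then $K\to\infty$. The functions being minimized are continuous on the compact set $[0,\infty]$ and increase with $K$. Their minima therefore tend to
$$
\min_cE\psi(cU_i)=E\psi(U_i)-\psi(EU_i)=E\psi(U_i)-\psi_i .
$$
An infimum does not exceed an average, so summation over $i$ gives (i).

(ii) We have $\psi_3=0$ and $\psi_2\le\psi_4\le\psi_5\le\cdots$. By convexity $\psi_5\ge2\psi_4$ when $p\ge5$. In \eqref{gA} use $2\psi_j\ge\psi_j+\psi_{j-1}$ for $j\ge6$. For the remaining term use $2\psi_4\ge\psi_4+\psi_2$ if $p$ is even, and $2\psi_5\ge\psi_5+\psi_4+\psi_2$ if $p$ is odd. This gives $2\gamma(\beta^A)\ge\Gamma$, and Theorem \ref{main} applies.

(iii) Since $\psi(1-x)\sim x^2/2$, we have $\Gamma\sim p^3/(6n^2)$. For the lower bound we keep the indicator in Lemma \ref{key}. Take $\kappa=\omega_+/\omega_-$ and $b_i=\beta_i^B-1=(i-3)_+/(n+1-i)$. For fixed $c>1$,
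$$
1\{b_i<\kappa b_j\}\le1\{b_i<cb_j\}+1\{\kappa>c\}.
$$
For $i>j\ge4$ we have $b_i/b_j\ge(i-3)/(j-3)$. So for each $j$ at most $(c-1)p$ indices $i>j$ satisfy $b_i<cb_j$. As in \eqref{cheb}, $E[g_{ij}^4/t^2]\le3/(n-4)^2$ for $j<i$. Now \eqref{keyineq}, \eqref{cheb}, \eqref{diff}, Lemma \ref{adjust} and the Cauchy--Schwarz inequality give
$$
\Delta(\est^B)\ge\sum_{j=4}^p\psi_j-p^2b_p\Bigl\{\frac{c-1}{n-2}+\frac{\sqrt{3P(\kappa>c)}}{n-4}\Bigr\}.
$$
With probability at least $1-2e^{-x^2/2}$, both $\omega_\pm^{1/2}$ lie within $\sqrt p+x$ of $\sqrt n$ (Davidson and Szarek (2001), Theorem II.13). Hence $P(\kappa>c)\to0$. The right-hand side is thus $\Gamma-(c-1+o(1))p^3/n^2$. Let $c\downarrow1$ and use (i). \eop

\subsection{Estimation of Dimension}
The estimators of Theorem \ref{main} change the unexplained proportion by a controlled amount. For every sample and every $m$,
\begin{equation}\label{tail}
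\sum_{i>m}d_i\le\sum_{i>m}\hat\tau_i^\beta\le\beta_p\sum_{i>m}d_i .
\end{equation}
The upper bound follows from $\sum_{i>m}\hat\tau_i^\beta\le\sum_{i>m}\bar u_i\le\sum_{i>m}u_i^\beta$.

For the lower bound, note that multiplying a positive vector by nondecreasing factors cannot raise its normalized partial sums. This covers the steps from $\bd$ to $\bu^\beta$ and from $\bar\bu$ to $\est^\beta$. In the step between them, the least concave majorant stays below the partial sums of $\bd$, because those are concave in $m$.

By \eqref{tail}, the cumulative percentage rule never retains fewer components with $\est^\beta$ than with $\bd$. The upper bound limits overestimation. For example, let $n=30$ and $p=10$, with cut-off $0.8$. Both $\est^A$ and $\est^B$ have $\beta_p=4/3$, so they select one component whenever $d_1\ge0.85$. In contrast, Sheena's first example has $\hat\tau_1\le30/37$ for all data. In his simulation with $\tau_1=0.91$, it selected one component in none of 10000 trials.

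\section{Conclusion}
For every elliptically contoured model of Section 2.1 we have shown the following.
\begin{enumerate}
\item If $n\ge p\ge3$, explicit range-preserving estimators dominate the sample contribution rates under the direct and the matrix entropy losses simultaneously. For $p=2$ this is impossible.
\item For $p\ge4$, the guaranteed reduction of the direct risk is optimal within a factor of two for $\est^A$. It is asymptotically optimal for $\est^B$ when $p\to\infty$ and $p/n\to0$.
\item Under the direct entropy and quadratic losses, the sample contribution rates are inadmissible for all $n\ge p\ge2$.
\end{enumerate}
For the quadratic loss, and for $p=2$, the improvement is an existence result only. We do not claim that the new estimators have smaller risk than Sheena's at every $\bt$. The exact value of $\sup_{\est}\Delta(\est)$ for fixed $n$ and $p$ remains open.

\section{Appendix}
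\subsection{Proof of Lemma \ref{limit}}
The rates are scale invariant, so we first work with $\La=\diag(\lambda_i)$, where $\lambda_1=1$. Expansion in principal minors gives
$$
Q_k:=\frac{e_k(l_1,\ldots,l_p)}{\lambda_1\cdots\lambda_k}
=\sum_{|I|=k}\frac{\prod_{i\in I}\lambda_i}{\lambda_1\cdots\lambda_k}\,|\bW_{II}|,\qquad Q_0=1 .
$$
This is a polynomial in $\epsilon$ and the $g_{ij}$, and it equals $g_{11}^2\cdots g_{kk}^2$ at $\epsilon=0$.

(i) Since $l_i/\lambda_i\in[\omega_-,\omega_+]$, we have $l_{i+1}/l_i\to0$, and so $e_k(l_1,\ldots,l_p)\sim l_1\cdots l_k$. Hence $l_i/\lambda_i\to g_{ii}^2$ and $t\to g_{11}^2$, which gives the first limit.

The vectors $\bm v_i=l_i^{-1/2}\bG'\La^{1/2}\bm h_i$ are orthonormal. They satisfy $\La^{1/2}\bG\bm v_i=l_i^{1/2}\bm h_i$, so $l_ia_i=\|\bG\bm v_i\|^2$. For $j<i$,
$$
\lambda_j(\bG\bm v_i)_j^2\le l_i\le\lambda_i\omega_+ ,
$$
and therefore $(\bG\bm v_i)_j\to0$. As $\bG$ is triangular and nonsingular, the first $i-1$ coordinates of $\bm v_i$ tend to zero. Every limit point of the orthogonal matrix $(\bm v_1,\ldots,\bm v_p)$ is thus triangular, and hence diagonal. It follows that $l_ia_i\to\sum_{j\ge i}g_{ji}^2$, which gives the second limit.

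For any $\bt$, with $\tr\Sg=1$, we have $g_{11}^2/p\le t\le\omega_+$. So $d_i/\tau_i$ and $d_ia_i$ are at most $p\tr\bW/g_{11}^2$, which is integrable for $n\ge3$. Also $-\log(d_i/\tau_i)\le\log(\omega_+/\omega_-)\le p\log\tr\bW-\log|\bW|$, which is integrable.

(ii) Fix the off-diagonal entries of $\bG$. The map $(g_{kk}^2)_k\mapsto(Q_k/Q_{k-1})_k$ converges to the identity on compact boxes in $(0,\infty)^p$, together with its first derivatives. On each box it is therefore injective for small $\epsilon$, with Jacobian tending to one. The vector $(g_{kk}^2)_k$ has a continuous density. By the change of variables formula and Scheff\'e's lemma, $(Q_k/Q_{k-1})_k$ converges to it in total variation. Integrate over the off-diagonal entries, and use $V_k=e^{\xi_k}Q_k/(Q_{k-1}Q_1)$. \eop

\subsection{Proof of \eqref{three}}
For $X\sim\chi_\nu^2$, integration by parts gives
\begin{equation}\label{chi}
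E[X\phi(X)]=E[\nu\phi(X)+2X\phi'(X)].
\end{equation}
We apply this conditionally, to smooth functions for which $\phi(x)$ and $x\phi'(x)$ are bounded. Taking $X=W_{ii}$ in $1=\sum_i\tau_iE[W_{ii}/t]$, we obtain
$$
\zeta=2E\Bigl[\frac1t\Bigl(1-\sum_i\tau_i\frac{S_{ii}}t\Bigr)\Bigr].
$$
Put $y=1-S_{11}/t$. The expression in parentheses is at least $1-d_1$, because $S_{ii}\le l_1$. It also equals $\sum_i(1-\tau_i)S_{ii}/t$, which is at least $y/2$ because $\tau_2,\tau_3\le1/2$. Therefore
\begin{equation}\label{zeta}
E[(1-d_1)/t]\le\zeta/2,\qquad E[y/t]\le\zeta .
\end{equation}

Interlacing gives $l_1l_2\ge S_{11}\tau_2g_{22}^2$, so $d_2/\tau_2\ge g_{22}^2S_{11}/t^2$. Apply \eqref{chi} with $X=g_{22}^2$, and use $\tau_2g_{22}^2/t\le y$:
\begin{align*}
E[d_2/\tau_2]&\ge E\bigl[(n-1)S_{11}/t^2-4\tau_2g_{22}^2S_{11}/t^3\bigr]\\
&\ge(n-1)E[1/t]-(n+3)E[y/t]\ \ge\ \frac{n-1}{n-2}-(n+5)\zeta .
\end{align*}

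Next, $d_2/d_1\le2(1-d_1)$, as is seen by treating $d_1\ge1/2$ and $d_1<1/2$ separately. Also $d_1a_1\le\tr\bW/t$. The variable $\tr\bW\sim\chi^2_{3n}$ is independent of $\bW/\tr\bW$, and the latter determines $d_1$ and $\tr\bW/t$. Hence, by \eqref{zeta},
$$
E[d_2a_1]\le2E[(1-d_1)\tr\bW/t]=2(3n-2)E[(1-d_1)/t]\le(3n-2)\zeta .
$$

Finally $a_1\ge1/\tau_1$ and, by Ky Fan's minimum principle, $a_1+a_2\ge1/\tau_1+1/\tau_2$. Thus both $1/\tau_2-1/\tau_1$ and $a_2-a_1$ are at least $1/\tau_2-2a_1$. The left side of \eqref{three} is consequently at least $(n-1)/(n-2)-(7n+1)\zeta$. \eop

\subsection{Proof of \eqref{bayes}}
By rotation we may take $r=(z,0)'$ with $|z|<1$. The second component of the integral vanishes by symmetry. Put $m_k=\int|\rho|^{2k}d\nu=E[B_1^k]E[B_2^k]$. The moments of the beta distribution give
\begin{equation}\label{mom}
\frac{m_{k+1}}{m_k}=\frac{(2k+2)(n+4k-1)}{(n+4k+2)(n+2k-1)} .
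\end{equation}
Let $c_k=4^{-k}\binom{2k}k$, so that $c_{k+1}/c_k=(2k+1)/(2k+2)$ and $\int\rho_1^{2k}|\rho|^{2j}d\nu=c_km_{k+j}$. Expand $(1-\rho_1z)^{-n}=\sum_j(n)_j(\rho_1z)^j/j!$, where $(n)_j$ is the rising factorial. Only odd powers of $z$ survive in the first component of \eqref{bayes}. The coefficient of $z^{2k+1}$ is $c_k(n)_{2k}/(2k)!$ times
$$
(m_k-m_{k+1})-\frac{n+2k}{2k+2}\,m_{k+1}+\frac{2k}{n+2k-1}\,m_k .
$$
This equals
$$
\frac{n+4k-1}{n+2k-1}\,m_k-\frac{n+4k+2}{2k+2}\,m_{k+1},
$$
which is zero by \eqref{mom}. \eop

\end{document}
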